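# Stability of Itô Stochastic T-S Models Beyond the Line Integral: A Characterization of Fuzzy Lyapunov Matrices for Small Membership Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line integral approach to Itô stochastic T-S models imposes two restrictions. Only the diagonal of the Lyapunov matrix may depend on the memberships, and the slopes $x_j\mu_j'(x_j)$ must be bounded by a constant $\beta$. This paper determines how far the first restriction can be relaxed when $\beta$ is small. For a given diffusion matrix, polynomial in the memberships, call a Lyapunov matrix *sound* if, for every drift, its frozen Lyapunov inequality implies mean-square exponential stability for sufficiently small $\beta$. We characterize the sound matrices. Up to a scalar factor, entry $(k,l)$ may depend only on the memberships of $x_k$ and $x_l$, and an off-diagonal entry may use a membership of $x_j$ only if the noise is tangent to $\{x_j=0\}$. This yields linear matrix inequalities (LMIs) that strictly extend the line integral conditions. For even memberships and noise satisfying an observability-type condition, no structure is needed, and stability of the frozen models is necessary and sufficient for stability at small $\beta$. Consequences for convex controller design are derived.

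## I. Introduction

A natural candidate Lyapunov function for a Takagi-Sugeno (T-S) model is $x^\top P(\mu(x))x$, where $\mu$ collects the membership functions. Its derivative involves the rate of change of $\mu$, and there are two standard ways to handle this. One keeps $P$ arbitrary and bounds that rate [3], which generally gives local results [4], [5]. The other, due to Rhee and Won [2], replaces the function by a line integral. It gives global results, but path independence restricts the structure of $P$ [6]. Polynomial integral functions were later developed in [7], and LMI design was obtained for second-order models in [8].

Zhou, Han and Zhang [1] extended the line integral method to Itô models. To control the Hessian, they assumed a bound $\beta$ on $x_j\mu_j'(x_j)$. Their theorem therefore needs both a structured matrix and a derivative bound, whereas each deterministic method needs only one of these. This raises a question that does not seem to have been considered: *once the bound of [1] is assumed, is the line integral structure still necessary?*

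We show that the answer depends on the noise.

1. If the noise is tangent to $\{x_j=0\}$, as in both examples of [1], then the whole $j$th row and column of $P$ may depend on $\mu_j$. This gives global LMI conditions with an explicit $\beta$ (Theorem 1).
2. No other relaxation, apart from a scalar factor, is valid for all polynomial drifts, however small $\beta$ is (Theorem 2). In particular, the structure of [2] is necessary in this sense when the noise is tangent to none of the premise hyperplanes.
3. For even memberships, noise that crosses these hyperplanes in a suitable sense makes every $P$ valid for small $\beta$ (Theorem 3).
4. Design in the variable $P^{-1}$ is convex in the plane and in the setting of item 3. For general memberships and $n\ge3$, no convex class of inverses of sound matrices enlarges the class of constant matrices (Theorem 4).

Several ingredients have precedents. Lyapunov functions containing products of states and nonlinearities are used for slope-restricted Lur'e systems [11]. The obstructions in Theorem 2 are related to the continuity and sliding conditions for piecewise quadratic Lyapunov functions [9]. Jeffrey and Simpson [10] showed by asymptotic analysis that noise restores Filippov's dynamics [14] in a smoothed switching layer, and Lemma 2 uses this mechanism. Theorem 3 is analogous to the classical freezing theorem [12], although here the memberships need not vary slowly in time.

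Section II formulates the problem and gives the basic estimate. Section III treats stability, Section IV controller design, and Section V two examples. Section VI concludes.

*Notation.* We write $A^S=A+A^\top$ and $H_j=\{x\in\mathbb R^n:x_j=0\}$. The coordinate vectors are $e_j$, the Euclidean norm is $|\cdot|$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. For membership vectors we use $\|v\|=\frac12\sum_\rho|v^\rho|$.

## II. Problem Formulation and Preliminaries

Let $n\ge2$. The variable $x_j$ carries $s_j\ge1$ fuzzy sets, and it is a *premise variable* if $s_j\ge2$. Its normalized memberships form a $C^1$ map $\mu_j$ from $\mathbb R$ to the probability simplex $\Delta_j\subset\mathbb R^{s_j}$. Put
$$\mathcal M=\Delta_1\times\dots\times\Delta_n,\qquad \mu(x)=(\mu_1(x_1),\dots,\mu_n(x_n)).$$
There is one rule $i$ for each choice $(\alpha_{i1},\dots,\alpha_{in})$ of fuzzy sets, with weight $h_i(m)=\prod_jm_j^{\alpha_{ij}}$ for $m\in\mathcal M$. Superscripts here index components. The model is
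$$dx=A(\mu(x))x\,dt+C(\mu(x))x\,dW,\tag{1}$$
where $W$ is a scalar Wiener process. Its generator is denoted by $\mathcal L$.

In [1] the open-loop matrices are *multi-affine*: $A=\sum h_iA_i$ and $C=\sum h_iC_i$. Closed loops have higher degree, so we allow $A$ to be Lipschitz and $C$ to be polynomial on $\mathcal M$.

**Assumption 1.** For all $j$ and all $y\in\mathbb R$,
$$\|y\mu_j'(y)\|\le\beta.\tag{2}$$
The class of such memberships is denoted by $\mathcal U_\beta$.

For $C^1$ memberships, the assumption of [1] implies (2) with the constant $\beta$ used there.

**Remark 1.** A polynomial model is a multi-affine model on a refined rule base. Replace $\mu_j$ by the vector $\mu_j^{\otimes q}$ of all products of $q$ of its components. The new memberships satisfy (2) with $q\beta$.

We call (1) *stable* if there are $M,\alpha>0$ such that $\mathbb E|x(t)|^2\le Me^{-\alpha t}|x(0)|^2$ for all $t\ge0$ and all initial states. This implies stochastic asymptotic stability in the large, the property considered in [1]. The *frozen model* at $m$ is (1) with $\mu\equiv m$, and its generator is $\mathcal L_m$.

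**Fact 1** [13]. Solutions of (1) are global, unique and strong Markov, and nonzero solutions never reach the origin. They satisfy $\mathbb E\sup_{t\le T}|x(t)|^2\le M_T|x(0)|^2$, where $M_T$ depends only on $T$ and on bounds for $A$ and $C$. The model is stable if some $V\in C^2(\mathbb R^n\setminus\{0\})$ satisfies $c_1|x|^2\le V\le c_2|x|^2$ and $\mathcal LV\le-c_3|x|^2$ with positive constants.

A *Lyapunov matrix* is a continuous positive definite map $P=(p_{kl})$ on $\mathcal M$. Its *frozen inequality* is
$$(P(m)A(m))^S+C(m)^\top P(m)C(m)<0\qquad(m\in\mathcal M).\tag{3}$$

**Fact 2** [16]. A frozen model is stable if and only if (3) has a positive definite solution at that $m$. In that case, setting the left side equal to $-I$ determines a unique matrix, which is positive definite. Hence all frozen models are stable if and only if some Lyapunov matrix satisfies (3).

**Definition 1.** Fix $C$. A Lyapunov matrix $P$ is *sound* if, for every Lipschitz $A$ satisfying (3), there is $\beta>0$ such that (1) is stable for all $\mu\in\mathcal U_\beta$.

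**Definition 2.** Let $\mathcal T$ be the set of $j$ such that $c_{jl}\equiv0$ for all $l\ne j$. These are the indices for which the noise is tangent to $H_j$. A symmetric matrix function $P$ is *$\mathcal T$-structured* if

- $p_{kk}$ depends only on $m_k$, and
- for $k\neq l$, $p_{kl}$ depends only on those $m_j$ with $j\in\{k,l\}\cap\mathcal T$.

For $\mathcal T=\emptyset$ this is the structure of [1], [2]. For diagonal or zero noise, $\mathcal T$ contains every index.

In place of a line integral we use averaged memberships:
$$\bar\mu_j(y)=2\int_0^1t\,\mu_j(ty)\,dt,\qquad V(x)=x^\top P(\bar\mu(x))x.\tag{4}$$
Put $\delta_j=\mu_j-\bar\mu_j$ and $\nu_j=y\mu_j'$. Integrating (2), and differentiating $y^2\bar\mu_j=2\int_0^ys\mu_j(s)\,ds$, gives
$$\|\mu_j(y)-\mu_j(ty)\|\le\beta\ln\tfrac1t\quad(0<t\le1),\qquad\|\delta_j\|\le\tfrac\beta2,\qquad y\bar\mu_j'=2\delta_j.\tag{5}$$
If $P$ is multi-affine and $\emptyset$-structured, then $V$ is exactly the line integral function of [2]. Formula (4), however, needs no path independence.

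**Lemma 1.** Let $P=\sum h_iP_i$ be $\mathcal T$-structured and let $\mu\in\mathcal U_\beta$. Suppose that $\omega_{kl}=\omega_{lk}\ge|(P_i-P_{i'})_{kl}|$ for all $i,i'$, and put
$$D=\operatorname{diag}(\omega_{kk}),\qquad R=\operatorname{diag}\Big(\sum_{l\ne k}\omega_{kl}\Big).$$
Then $V\in C^2$. Moreover, for all $x,f,g\in\mathbb R^n$ with $|g_k|\le c|x_k|$ for $k\in\mathcal T$,
$$\nabla V^\top f+\tfrac12g^\top\nabla^2Vg\le2x^\top Pf+g^\top(P+\beta D+2\beta R)g+\beta f^\top Rf+\beta(1+3c^2)x^\top Rx,\tag{6}$$
where $P=P(\mu(x))$.

*Proof.* Extend $p_{kk}$ to a linear form on $\mathbb R^{s_k}$, and $p_{kl}$ to a bilinear form on $\mathbb R^{s_k}\times\mathbb R^{s_l}$. If the components of $v$ sum to zero and $b\in\Delta_l$, then
$$|p_{kk}(v)|\le\omega_{kk}\|v\|,\qquad|p_{kl}(v,b)|\le\omega_{kl}\|v\|,$$
and $p_{kl}(v,b)=0$ when $k\notin\mathcal T$. We have
$$V=\sum_kp_{kk}(x_k^2\bar\mu_k)+\sum_{k\ne l}p_{kl}(x_k\bar\mu_k,x_l\bar\mu_l).$$
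Since $(y^2\bar\mu_k)'=2y\mu_k$ and $(y\bar\mu_k)'=\mu_k+\delta_k$, the function $V$ is $C^2$, with
$$\begin{aligned}
\tfrac12\partial_kV&=p_{kk}(\mu_k)x_k+\sum_{l\ne k}p_{kl}(\mu_k+\delta_k,\bar\mu_l)x_l,\\
\tfrac12\partial_k\partial_lV&=p_{kl}(\mu_k+\delta_k,\mu_l+\delta_l)\qquad(k\ne l),\\
\tfrac12\partial_k^2V&=p_{kk}(\mu_k)+p_{kk}(\nu_k)+r_k,\qquad r_k=\sum_{l\ne k}p_{kl}\big((\mu_k+\delta_k)',\bar\mu_l\big)x_l.
\end{aligned}$$

In the first line, the coefficient of $x_l$ differs from $p_{kl}(\mu_k,\mu_l)$ by $p_{kl}(\delta_k,\bar\mu_l)-p_{kl}(\mu_k,\delta_l)$, whose modulus is at most $\beta\omega_{kl}$. This contributes at most $\beta(f^\top Rf+x^\top Rx)$.

In the second line, the difference is $2p_{kl}(\delta_k,\mu_l)-p_{kl}(\delta_k,\bar\mu_l)+p_{kl}(\mu_k,\delta_l)$, whose modulus is at most $2\beta\omega_{kl}$. This contributes at most $2\beta g^\top Rg$.

The terms $p_{kk}(\nu_k)$ contribute at most $\beta g^\top Dg$. Finally, $r_k=0$ for $k\notin\mathcal T$. For $k\in\mathcal T$ we use $g_k^2\le c^2x_k^2$ and
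$$\|x_k(\mu_k+\delta_k)'\|=\|2\nu_k-2\delta_k\|\le3\beta.$$
These give $\sum_kg_k^2r_k\le3\beta c^2\sum_{k\ne l}\omega_{kl}|x_k||x_l|\le3\beta c^2x^\top Rx$. ∎

## III. Stochastic Stability Analysis

We begin with a finite test.

**Theorem 1.** Let $A=\sum h_iA_i$ and $C=\sum h_iC_i$, and let $c\ge0$ bound $|(C_i)_{jj}|$ for all $i$ and all $j\in\mathcal T$. Suppose there are matrices $P_i>0$ with $\sum h_iP_i$ $\mathcal T$-structured, numbers $\omega_{kl}$ as in Lemma 1, and a symmetric block matrix $[Q_{ii'}]\ge0$ such that
$$\Psi_{ii'}+\Psi_{i'i}+Q_{ii'}+Q_{i'i}<0\quad\text{for all }i,i',\tag{7}$$
where
$$\Psi_{ii'}=(P_{i'}A_i)^S+C_i^\top(P_{i'}+\beta D+2\beta R)C_i+\beta A_i^\top RA_i+\beta(1+3c^2)R.$$
Then (1) is stable for every $\mu\in\mathcal U_\beta$.

*Proof.* The matrix $P(\bar\mu(x))$ is a convex combination of the $P_i$, so $V$ has positive quadratic bounds. Apply (6) with $f=\sum h_iA_ix$ and $g=\sum h_iC_ix$. Convexity of positive semidefinite quadratic forms gives $\mathcal LV\le\sum h_ih_{i'}x^\top\Psi_{ii'}x$. By (7) and $[Q_{ii'}]\ge0$, this is at most $-c_3|x|^2$ for some $c_3>0$. Fact 1 applies. ∎

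**Remark 2.** All these conditions are linear in $(P_i,\omega_{kl},Q_{ii'})$. The case $R=0$ contains Theorem 1 of [1], and the case $R=D=0$ contains the common quadratic test. Example 1 shows that the extension is strict.

Next we show that the structure in Theorem 1 cannot be enlarged. Call a drift $A$ *fragile* if, for every $\beta>0$, there are $\mu\in\mathcal U_\beta$ and an initial state such that
$$\limsup_{t\to\infty}t^{-1}\ln\mathbb E|x(t)|^2>0.\tag{8}$$

Fragility will be detected by a deterministic inclusion that describes large solutions. Fix $m_j^\pm\in\Delta_j$, possibly equal, and let $\mathcal B$ be the product of the segments $[m_j^-,m_j^+]$. Let $\mathcal B(\xi)$ consist of those $m\in\mathcal B$ for which each $j$ satisfies at least one of the following:

- (i) $\xi_j\ge0$ and $m_j=m_j^+$;
- (ii) $\xi_j\le0$ and $m_j=m_j^-$;
- (iii) $\xi_j=0$ and $(C(m)\xi)_j=0$.

For a polynomial matrix $A_0$, consider
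$$\dot\xi\in F(\xi):=\operatorname{co}\{A_0(m)\xi:m\in\mathcal B(\xi)\}.\tag{9}$$

**Lemma 2.** Let $\mathcal K\ne\{0\}$ be a closed cone, and put $\mathcal O=\{\xi\in\operatorname{int}\mathcal K:|\xi|>2\}$. Suppose that every solution of (9) on $[0,\infty)$ starting at a unit vector of $\mathcal K$ meets $\mathcal O$. Then $\varepsilon^{-2}A_0$ is fragile for all sufficiently small $\varepsilon>0$.

*Proof. Approximate solutions.* Consider a continuous path $\xi$ on $[0,k]$ starting at a unit vector of $\mathcal K$, and a measurable $m:[0,k]\to\mathcal B$. Call the pair *$k$-accurate* if:

- (A) $|\xi(t)-\xi(0)-\int_0^tA_0(m)\xi\,ds|\le2^{-k}$ for all $t\le k$;
- (B) outside a set of times of measure at most $2^{-k}$, each $j$ satisfies (i), (ii), or $|\xi_j|+|(C(m)\xi)_j|\le2^{-k}$.

We claim that for some integer $k$ every $k$-accurate path meets $\mathcal O$. Otherwise choose, for each $k$, a $k$-accurate pair $(\xi^k,m^k)$ that avoids $\mathcal O$. By Gronwall's inequality and the Arzelà–Ascoli theorem, applied to the integrals in (A), a subsequence of $\xi^k$ converges locally uniformly to a locally Lipschitz path $\xi$. This path avoids the open set $\mathcal O$.

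Almost every $t$ is exceptional in (B) for only finitely many $k$. For such $t$, every limit point of $m^k(t)$ along the subsequence lies in $\mathcal B(\xi(t))$. Fatou's lemma therefore gives, for every vector $\zeta$ and all $t<t'$,
$$\zeta^\top(\xi(t')-\xi(t))\le\int_t^{t'}\max_{v\in F(\xi(s))}\zeta^\top v\,ds.$$
Differentiating, for a countable dense set of $\zeta$, shows that $\xi$ solves (9). This contradicts the hypothesis. Fix $k$ as claimed.

*Large stochastic solutions are accurate.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-2]$, $\chi=1$ on $[0,\infty)$ and $|\chi'|\le1$. Given $\beta$, set
$$\mu_j(y)=m_j^-+\chi(\beta\ln y)(m_j^+-m_j^-)\quad(y>0),\qquad\mu_j(y)=m_j^-\quad(y\le0).$$
Then $\mu\in\mathcal U_\beta$.

Let $x$ solve (1) with $A=\varepsilon^{-2}A_0$, $\varepsilon\le1$ and $x(0)\in\mathcal K\setminus\{0\}$. Put $r=1/|x(0)|$, $\xi(t)=rx(\varepsilon^2t)$ and $m(t)=\mu(x(\varepsilon^2t))$. For a Wiener process $\tilde W$,
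$$d\xi=A_0(m)\xi\,dt+\varepsilon C(m)\xi\,d\tilde W.$$
In the next two estimates, $M$ depends only on $k$, $A_0$ and $C$. By Doob's inequality, (A) fails with probability at most $M\varepsilon^2$. Fix any $\varepsilon$ for which this is at most $1/4$. This restriction does not involve $\beta$.

Choose $\phi\in C^2(\mathbb R)$ with $\phi''\ge\mathbf 1_{[0,r]}$ and $|\phi'|\le r$. Itô's formula for $\phi(\xi_j)$ gives
$$\mathbb E\int_0^k\mathbf 1_{\{0\le\xi_j\le r\}}(C(m)\xi)_j^2\,dt\le Mr\varepsilon^{-2}.$$
Alternative (i) or (ii) holds unless $0<\xi_j<r$. If $r\le2^{-k-1}$, an exceptional time for (B) must therefore have $0<\xi_j<r$ and $|(C(m)\xi)_j|>2^{-k-1}$ for some $j$. By Markov's inequality, (B) fails with probability at most $1/4$ once $r$ is small.

*Iteration.* Put $T=\varepsilon^2k$. From every sufficiently large $x(0)\in\mathcal K$, the solution hits $\mathcal K\cap\{|x|\ge2|x(0)|\}$ by time $T$ with probability at least $1/2$. The strong Markov property and Fact 1 give, for every $N\geq1$,
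$$2^{-N}4^N|x(0)|^2\le\mathbb E\sup_{t\le NT}|x(t)|^2\le M_T\sum_{l=0}^{N-1}\mathbb E|x(lT)|^2.$$
This implies (8). ∎

**Theorem 2.** Fix a polynomial diffusion matrix $C$. For a Lyapunov matrix $P$, the following are equivalent.

- (a) $P$ is sound.
- (b) No polynomial drift satisfying (3) is fragile.
- (c) $\gamma P$ is $\mathcal T$-structured for some continuous $\gamma:\mathcal M\to(0,\infty)$.

*Proof.* Clearly (a) implies (b).

**(c) implies (a).** A positive scalar factor does not affect (3), so let $P$ be $\mathcal T$-structured. Let $P^{(q)}(m)$ be its Bernstein approximation: the mean of $P(\hat m_1,\dots,\hat m_n)$, where the $\hat m_j$ are independent empirical distributions of $q$ samples from $m_j$.

On the refined rule base of Remark 1, $P^{(q)}$ is multi-affine and $\mathcal T$-structured, with positive definite vertex matrices. It converges uniformly to $P$. Hence, for some $q$, the left side of (3) for $P^{(q)}$ is at most $-\alpha I$ with $\alpha>0$. Lemma 1 on the refined base gives $\mathcal LV\le(-\alpha+M\beta)|x|^2$, with $M$ independent of $\mu$ and $\beta$. Take $\beta<\alpha/M$.

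**(b) implies (c).** We first note an interpolation device. Given distinct points $m^r\in\mathcal M$ and matrices $A^r$ with $(P(m^r)A^r)^S<0$, put
$$A_0(m)=\sum_r\pi_r(m)A^r-L\prod_r|m-m^r|^2I,\qquad\pi_r(m)=\prod_{r'\ne r}\frac{|m-m^{r'}|^2}{|m^r-m^{r'}|^2}.\tag{10}$$
Then $A_0(m^r)=A^r$. For large $L$ we have $(PA_0)^S<0$ on $\mathcal M$, by continuity near the nodes and compactness away from them. So $\varepsilon^{-2}A_0$ satisfies (3) for small $\varepsilon$. By (b), no such $A_0$ can satisfy the hypothesis of Lemma 2.

The $\pi_r$ are nonnegative and have no common zero. Consequently, if $\xi\in H_j$ and all $(A^r\xi)_j$ have the same strict sign, then so does $(A_0(m)\xi)_j$ for every $m$. Near such a point, all solutions of (9) cross $H_j$ transversally.

In Steps 1 and 3, $m^\pm$ are two points of $\mathcal M$ that differ only in the $j$th factor. We write $P^\pm=P(m^\pm)$ and $|z|_\pm^2=z^\top P^\pm z$.

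*Step 1: the forms $P^+$ and $P^-$ are proportional on $H_j$.* Suppose not. Then there are independent $z_0,z_1\in H_j$ and $\lambda>1$ with
$$|z_1|_+=|z_0|_+,\qquad|z_1|_-=\lambda|z_0|_-.$$
Let $w^+$, $w^-$ and $v^\pm$ be the positive multiples of $z_0-z_1$, $\lambda z_0-z_1$ and $(P^\pm)^{-1}e_j$ for which $|w^\pm|_\pm=|v^\pm|_\pm=1$. Define
$$\ell^\pm(z)=(w^\pm)^\top P^\pm z,\qquad\Omega^\pm=\big(v^\pm(w^\pm)^\top-w^\pm(v^\pm)^\top\big)P^\pm.$$
The matrices $P^\pm\Omega^\pm$ are skew-symmetric, $v_j^\pm>0$, and $\ell^\pm(z_0)>0>\ell^\pm(z_1)$. For $z\in H_j$,
$$e^{t\Omega^\pm}z=z+\ell^\pm(z)\big((\cos t-1)w^\pm+(\sin t)v^\pm\big).$$
At $t=\pi$ this is the reflection $G^\pm z=z-2\ell^\pm(z)w^\pm$. It satisfies $G^+z_0=z_1$ and $G^-z_1=\lambda z_0$.

Use (10) with $A^\pm=\Omega^\pm-\kappa I$, where $\kappa>0$ and $\lambda e^{-2\pi\kappa}>1$. A solution of (9) starting in $H_j$ near the ray through $z_0$ spends time $\pi$ in $\{\xi_j>0\}$ and then time $\pi$ in $\{\xi_j<0\}$. Both crossings are transversal, and the return map is $e^{-2\pi\kappa}G^-G^+$.

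On $\operatorname{span}(z_0,z_1)$, the map $G^-G^+$ has determinant $1$ and eigenvalue $\lambda$. On the quotient of $H_j$ by this plane it is the identity. So $\lambda$ is a simple dominant eigenvalue, with eigenvector $z_0$. Successive returns therefore stay near the ray, converge to it in direction, and grow without bound. A narrow closed cone around $z_0$ satisfies the hypothesis of Lemma 2, a contradiction.

*Step 2: $p_{11}/p_{22}=a(m_1)/b(m_2)$ for positive continuous $a$ and $b$.* Let $n\ge3$. By Step 1, $p_{kk}/p_{ll}$ depends only on $(m_k,m_l)$. Write $p_{11}/p_{22}=(p_{11}/p_{33})/(p_{22}/p_{33})$ and fix $m_3$ to obtain the claim.

Let $n=2$ and $\rho=p_{11}/p_{22}$. We must show that
$$\Lambda=\frac{\rho(m_1^+,m_2^+)\,\rho(m_1^-,m_2^-)}{\rho(m_1^-,m_2^+)\,\rho(m_1^+,m_2^-)}$$
always equals $1$. If it does not, exchange $m_1^\pm$ if necessary so that $\Lambda>1$. Use (10) at these four points, with $A^r=JP(m^r)-\kappa I$.

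Nonzero solutions of (9) rotate counterclockwise and cross the axes transversally. The time for one turn does not depend on $\kappa$. For $\kappa=0$, the form $\xi^\top P(m^r)\xi$ is conserved in the corresponding quadrant, so one turn multiplies $|\xi|^2$ by $\Lambda$. For small $\kappa>0$, Lemma 2 applies with $\mathcal K=\mathbb R^2$, a contradiction.

*Step 3: if $j\notin\mathcal T$, then $P^+z$ and $P^-z$ are parallel for every $z\in H_j$.* First assume that $(C(m)z)_j\ne0$ on the whole segment $[m^-,m^+]$. If $P^+z$ and $P^-z$ are independent, there is a vector $v$ with
$$z^\top P^+(z+v)<0,\qquad z^\top P^-(z-v)<0,\qquad v_j\ne0.$$
Exchanging the labels $\pm$ and reversing $v$ if necessary, we may assume $v_j<0$. Put
$$\ell^\pm(\xi)=\frac{z^\top P^\pm\xi}{|z|_\pm^2},\qquad A^\pm\xi=-N\xi+\ell^\pm(\xi)\big((N+1)z\pm v\big).$$
If $\xi=tz+y$ with $\ell^\pm(y)=0$, then
$$\xi^\top P^\pm A^\pm\xi=t^2z^\top P^\pm(z\pm v)\pm t\,y^\top P^\pm v-N|y|_\pm^2.$$
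This is negative definite for large $N$. Fix such an $N$ and use (10).

Write $\xi=\alpha z+\sigma v+w$, with $w$ in a fixed complement of $z$ in $H_j$. Choose $\eta>0$ so small that, at nonzero points of the cone $|\sigma|+|w|\le2\eta\alpha$, alternative (iii) is impossible for the index $j$ and $(N+1)\ell^\pm(\xi)\ge(N+\frac12)\alpha$. In this cone, $F(\xi)\subset\operatorname{co}\{A^+\xi,A^-\xi\}$. The matrix $A^+$ acts when $\sigma<0$, and $A^-$ acts when $\sigma>0$. Hence
$$\dot\alpha\ge\alpha/2,\qquad\dot w=-Nw,\qquad\sigma\dot\sigma\le0.$$
So $\mathcal K=\{|\sigma|+|w|\le\eta\alpha\}$ satisfies the hypothesis of Lemma 2, a contradiction.

We now remove the extra assumption. Since $j\notin\mathcal T$, the polynomial $(C(m^+)z)_j$ is nonzero for a dense set of $(m^+,z)\in\mathcal M\times H_j$. For such a pair, $(C(m)z)_j$ has finitely many zeros on the segment. The unit vector along $P(m)z$ is constant between these zeros, and by continuity it is constant on the whole segment. Density gives the claim for all pairs.

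*Step 4: the structure.* Multiply $P$ by $\gamma=a(m_1)/p_{11}$. The conclusions of Steps 1 and 3 are unaffected, and now $p_{11}=a(m_1)$ and $p_{22}=b(m_2)$.

For any $j$, choose $k\in\{1,2\}\setminus\{j\}$. Then $e_k\in H_j$ and $p_{kk}$ is independent of $m_j$, so the proportionality factor in Step 1 equals $1$. Thus every entry outside row and column $j$ is independent of $m_j$.

Finally, let $j\notin\mathcal T$ and $l\ne j$. The columns $P^\pm e_l$ are parallel by Step 3, and they have the same positive $l$th entry, so they coincide. Hence $p_{jl}$ is also independent of $m_j$. This proves (c). ∎

**Corollary 1.** Let $n=2$, let $x_1$ be the only premise variable, and let $1\in\mathcal T$. Then all frozen models are stable if and only if, for some $\beta>0$, (1) is stable for every $\mu\in\mathcal U_\beta$.

*Proof.* For every Lyapunov matrix $P$, the matrix $P/p_{22}$ is $\mathcal T$-structured. Apply Fact 2 and Theorem 2. Conversely, constant memberships belong to $\mathcal U_\beta$. ∎

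**Remark 3.** The counterexamples in Theorem 2 are polynomial, so they are T-S models on a refined rule base. The theorem does not classify the matrices that are valid only for multi-affine drifts on the original base.

The memberships in Lemma 2 take different values on the two sides of the origin. Even memberships exclude this, but the state could still remain near $H_j$, where they vary rapidly relative to $|x|$. Suitable noise prevents that. Define
$$H_j^0=H_j,\qquad H_j^{k+1}=\operatorname{span}\{x\in H_j^k:\ C(m)x\in H_j^k\text{ for some }m\in\mathcal M\}.$$

**Assumption 2.** $H_j^{n-1}=\{0\}$ for every premise variable $x_j$.

For constant $C$, this says that $(e_j^\top,C)$ is observable. For $n=2$, it says that the off-diagonal entry in row $j$ of $C(m)$ never vanishes. The next proof uses an induction in the spirit of Norris's lemma [15].

**Lemma 3.** Suppose that $H_j^{n-1}=\{0\}$, and let $0<\eta<1$. There are $\rho\in(0,1)$ and $U\in C^2(\mathbb R^n\setminus\{0\})$ such that, for all $m$ and all $x\neq0$,
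$$|U|\le\eta|x|^2,\qquad\mathcal L_mU\ge-\eta|x|^2,\qquad\mathcal L_mU\ge|x|^2\ \text{ if }|x_j|\le\rho|x|.$$

*Proof.* We use functions homogeneous of degree two and work on the unit sphere. By downward induction on $k$, we construct for every $\eta$ a function that satisfies the first two bounds and has $\mathcal L_mU>1$ at all unit vectors of $H_j^k$, for all $m$. For $k=n-1$, take $U=0$.

Let $U$ be such a function for $k+1$ and $\eta/3$. The set
$$Z=\{x\in H_j^k:\ |x|=1,\ \min_m\mathcal L_mU(x)\le1\}$$
is compact and disjoint from $H_j^{k+1}$. So there is $d>0$ such that $\operatorname{dist}(C(m)x,H_j^k)^2\ge d$ for all $x\in Z$ and all $m$.

Given $\eta'>0$, choose a convex $\phi\in C^2(\mathbb R)$ with $\phi(0)=0$, $\phi''(0)=6/d$ and $|\phi'|\le\eta'$. Let $\zeta$ range over an orthonormal basis of $(H_j^k)^\perp$, and put
$$u_\zeta=\zeta^\top x/|x|,\qquad\tilde U=|x|^2\sum_\zeta\phi(u_\zeta).$$
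On the sphere, with constants independent of $\phi$, we have $\tilde U=O(\eta')$ and
$$\mathcal L_m\tilde U=\tfrac12\sum_\zeta\phi''(u_\zeta)\big(\nabla u_\zeta^\top C(m)x\big)^2+O(\eta').$$
The first term is nonnegative everywhere. On $Z$ we have $u_\zeta=0$ and $\nabla u_\zeta=\zeta$, so this term is at least $3$ there. For small $\eta'$, the function $2U+\tilde U$ completes the induction step.

At $k=0$, compactness extends the strict inequality from $H_j$ to a band $|x_j|\le\rho$. ∎

**Theorem 3.** Under Assumption 2, all frozen models are stable if and only if, for some $\beta>0$, (1) is stable for every $\mu\in\mathcal U_\beta$ whose components $\mu_j$ are even.

*Proof.* Constant memberships are even, which gives one direction. For the other, Fact 2, polynomial approximation and scaling give a polynomial Lyapunov matrix $P$ for which the left side of (3) is at most $-I$. Put
$$V_0(x)=x^\top P\big(\bar\mu_1(|x|),\dots,\bar\mu_n(|x|)\big)x.$$
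By (5), $r\bar\mu_j'=2\delta_j$ and $r^2\bar\mu_j''=2\nu_j-6\delta_j$ for $r>0$. So the first and second derivatives of $\bar\mu_j(|x|)$ are $O(\beta/|x|)$ and $O(\beta/|x|^2)$. For $\beta\le1$ it follows that
$$\mathcal LV_0\le\Big(-1+M\beta+M\sum_jd_j(x)\Big)|x|^2,\qquad d_j(x)=\|\mu_j(x_j)-\bar\mu_j(|x|)\|.$$
Here $M$ is independent of $\mu$ and $\beta$, and the sum is over the premise variables.

Take $U_j$ from Lemma 3, with common $\eta$ and $\rho$. We always have $d_j\le1$. If $|x_j|\ge\rho|x|$, then evenness and (5) give $d_j\le\beta(\frac12+\ln\frac1\rho)$. Therefore $V=V_0-M\sum_jU_j$ satisfies
$$\mathcal LV\le\Big(-1+M\beta+nM\big[\eta+\beta(\tfrac12+\ln\tfrac1\rho)\big]\Big)|x|^2.$$
Choose $\eta$ so that $nM\eta<1/2$ and $P(m)>2nM\eta I$ on $\mathcal M$. This fixes $\rho$ and gives $V$ positive quadratic bounds. Then choose $\beta$ small and apply Fact 1. ∎

## IV. Fuzzy Controller Design

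Add the term $B(\mu(x))u\,dt$ to (1), with $B$ Lipschitz, and let $u=K(\mu(x))x$. With $X=P^{-1}$ and $Y=KX$, a Schur complement turns (3) for $A+BK$ into
$$\begin{bmatrix}(AX+BY)^S&XC^\top\\CX&-X\end{bmatrix}(m)<0\qquad(m\in\mathcal M).\tag{11}$$
This is linear in $(X,Y)$. For polynomial data it can be treated by the usual finite relaxations [17]. The remaining difficulty is to make $X^{-1}$ sound. In [1], the corresponding constraint is handled by a cone complementarity iteration.

**Theorem 4.**

1. Let $n=2$. There exist a sound $P$ and a Lipschitz $K$ satisfying (3) for $A+BK$ if and only if (11) has a polynomial solution whose adjugate $\operatorname{adj}X$ is $\mathcal T$-structured. This is a linear constraint on $X$. The gain $K=YX^{-1}$ then stabilizes the model for all $\mu\in\mathcal U_\beta$, provided $\beta$ is sufficiently small.
2. Let Assumption 2 hold. There exist a Lipschitz $K$ and $\beta>0$ such that the closed loop is stable for all even $\mu\in\mathcal U_\beta$ if and only if (11) has a polynomial solution. No structure is imposed on $X$.
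3. Let $n\ge3$, and let $\mathcal X$ be a convex set of continuous positive definite maps on $\mathcal M$ that contains all the constant ones. If $X^{-1}$ is sound for every $X\in\mathcal X$, then $\mathcal X$ contains only constants.

*Proof.* 1) If $\operatorname{adj}X$ is $\mathcal T$-structured, then $X^{-1}=\operatorname{adj}X/\det X$ is sound by Theorem 2. Conversely, normalize a sound $P$ to be $\mathcal T$-structured, and put $X=\operatorname{adj}P$ and $Y=KX$. This is a continuous solution of (11) with $\operatorname{adj}X=P$. Bernstein approximations of high degree preserve both the structure and the strict inequality.

2) A solution of (11) gives stability by Theorem 3. Conversely, a stabilizing $K$ stabilizes every frozen model. Fact 2 then gives a continuous solution of (11), which we approximate by polynomials.

3) Let $X\in\mathcal X$, and let $m,m'$ differ only in one factor, which we may take to be the first. Put $E=X(m')-X(m)$. By convexity, $(X+X_0)^{-1}$ is sound for every constant $X_0>0$. By Theorem 2, the forms $Z^{-1}$ and $(Z+E)^{-1}$ are therefore proportional on $H_1$ for every $Z>X(m)$. Write
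$$Z=\begin{bmatrix}t&w^\top\\w&Z'\end{bmatrix},\qquad E=\begin{bmatrix}a&b^\top\\b&E'\end{bmatrix}.$$
The inverses of the two restricted forms are the Schur complements $\Sigma=Z'-ww^\top/t$ and $\Sigma+\Gamma$, where
$$\Gamma=E'+\frac{ww^\top}t-\frac{(w+b)(w+b)^\top}{t+a}.$$
So $\Gamma$ is a multiple of $\Sigma$. But $\Gamma$ does not depend on $Z'$, while $\Sigma$ ranges over an open set of symmetric matrices of order $n-1\ge2$. Hence $\Gamma=0$.

For fixed $t$, this is a polynomial identity in $w$. Its quadratic, linear and constant parts give $a=0$, $b=0$ and $E'=0$ in turn. Thus $E=0$, and $X$ is constant. ∎

**Remark 4.** Part 1 extends the second-order approach of [8] to Itô models and to all sound matrices. Part 3 explains why this approach stops at $n=2$. It concerns the variable $P^{-1}$ and does not exclude other parametrizations.

## V. Numerical Examples

In both examples $n=2$, and $x_1$ is the only premise variable. Its two memberships are $(1\pm\theta(x_1))/2$, so (2) reads $|y\theta'(y)|\le2\beta$.

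**Example 1.** Let $C=I$ and
$$A_1=\begin{bmatrix}0&2\\-2&-2\end{bmatrix},\quad A_2=\begin{bmatrix}-2&2\\-2&0\end{bmatrix},\quad P_1=\begin{bmatrix}2&1\\1&2\end{bmatrix},\quad P_2=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$
Take $D=0$, $R=2I$, $c=1$ and $Q_{ii'}=0$. Since $A_i=-JP_i-I$, $I\le P_i$ and $A_i^\top A_i\le4P_i$, we obtain
$$\Psi_{ii'}+\Psi_{i'i}\le(20\beta-1)(P_i+P_{i'}).$$
Theorem 1 proves stability for every $\beta<1/20$. This covers $\theta(y)=\sin(\frac1{12}\operatorname{arsinh}y)$, which takes every value in $[-1,1]$.

No line integral matrix on this rule base satisfies even the vertex inequalities $(P_iA_i)^S<0$. For such a matrix, $k=p_{12}/p_{22}$ is common to both rules. Testing rule 2 on $e_2$ gives $k<0$, and testing rule 1 on $(1,-k)^\top$ gives $k>0$.

The model is also mean-square unstable under periodic switching, so no test that guarantees stability under arbitrary switching can succeed. Indeed, start at $(1,1)^\top$ and apply $A_1$ and then $A_2$, each for time $\pi/(2\sqrt3)$. Each such period multiplies $\mathbb E|x|^2$ by $9e^{-\pi/\sqrt3}>1$.

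**Example 2.** Put $w=1-\theta^2$ and $g=1-2w^2$, and consider
$$dx_1=(-2x_1-\theta x_2)\,dt+\sigma(\theta)x_2\,dW,\qquad dx_2=(8\theta x_1+gx_2)\,dt,$$
where $|\sigma|\le1/5$. The frozen drift has trace $-1-2w^2$ and determinant $2+4\theta^4$. Let $P$ solve $(PA)^S=-e_2e_2^\top-\varepsilon I$. As $\varepsilon\downarrow0$,
$$p_{11}\to\frac{32\theta^2}{(1+2w^2)(2+4\theta^4)}\le16.$$
Since $C^\top PC=\sigma^2p_{11}e_2e_2^\top$, every frozen model is stable.

For $\sigma\equiv0$, Corollary 1 gives stability for small $\beta$. For $\sigma\equiv1/5$, Theorem 3 gives stability for even memberships and small $\beta$. The intermediate noise $\sigma=w/5$, however, produces divergence for every $\beta>0$, with the even choice
$$\theta(y)=2\chi(\beta\ln|y|)-1,\qquad\theta(0)=-1,$$
where $\chi$ is as in Lemma 2.

To see this, start with $x_1\in[0,1]$ and $x_2>1000$, and stop when $x_2=1000$. The noise vanishes near $x_1=0$ and for $x_1\ge1$, and there the drift points into $[0,1]$. So $x_1$ stays in $[0,1]$, and $v=x_1/x_2$ stays in $[0,10^{-3}]$. For $\Phi=\ln x_2+50v^2$, Itô's formula gives
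$$d\Phi=\big(1-92\theta v-100(2+g)v^2-800\theta v^3\big)dt+20vw\,dW.$$
The drift exceeds $0.9$ and $200v^2<0.4$, so the stopped process $e^{t/2-\Phi}$ is a nonnegative supermartingale. The probability of ever stopping is therefore at most $1001/x_2(0)$. On the complementary event, the supermartingale is almost surely bounded, so $x_2$ grows exponentially.

Thus Assumption 2 cannot be omitted from Theorem 3, even if only stability in the large is required.

## VI. Conclusion

For small values of the slope bound of [1], the Lyapunov matrices whose frozen inequality certifies mean-square stability for every drift are exactly the scalar multiples of the $\mathcal T$-structured ones. Noise tangent to a premise hyperplane frees the corresponding row and column, and averaged memberships turn this freedom into LMI conditions. When the noise is tangent to no premise hyperplane, only the line integral structure remains. For even memberships under Assumption 2, every Lyapunov matrix is valid for small $\beta$, and design is convex in every dimension.

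Theorem 1 applies to a prescribed $\beta$, whereas the other stability results assert the existence of a positive threshold. The best value of that threshold remains open, as does the classification for even memberships without Assumption 2.
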